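# A short proof of the central limit theorem behind the DCCA test for power-law cross-correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blythe [1] proposed a test for power-law cross-correlation which rests on a central limit theorem: for two independent long-range dependent linear processes, the DCCA correlation coefficients at several scales are asymptotically jointly normal, with the same limit as for fractional Gaussian noise. The original argument needs computer algebra, two earlier central limit theorems and a subsampling comparison with fractional Brownian motion. We give a direct proof from one lemma on bilinear forms and two covariance estimates, for i.i.d. innovations with finite variance. The size and the number of the windows may tend to infinity at any rates if the Hurst exponents satisfy $H+G<3/2$, or if one of the two autocovariances is smooth, as it is for fractional Gaussian noise. Otherwise the number of windows must grow slowly, at a rate depending on the processes. We show that this is unavoidable: for $H+G\ge 3/2$, no single growth rate is valid over the whole semi-parametric class.

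## 1 Introduction

Time-series with power-law autocorrelation are common in geophysics, finance and neuroscience, and one often needs to know whether two of them interact. Detrended Cross-Correlation Analysis (DCCA), due to Podobnik and Stanley [2], addresses this question scale by scale while removing polynomial trends. Podobnik et al. [3] obtained critical values at a single scale. Blythe [1] combined the scales into one test, which was developed further in [4]. Its main theoretical result is the joint normal limit under independence (Equation (9), Propositions D.4 and D.9 of [1]). This paper gives a short proof of that result and identifies the restriction its statement needs.

### 1.1 Review of DCCA and the setting

We observe, for $j=1,2$ and $1\le t\le N$,

$$Y_j(t)=P_j(t)+\sum_{k\in\mathbb Z}c_j(t-k)\,\xi_j(k),\qquad X_j(t)=\sum_{s=1}^tY_j(s).\tag{1}$$

Here $c_j\in\ell^2$, and $\xi_1,\xi_2$ are mutually independent i.i.d. sequences with mean 0 and variance 1. The detrending degree $d\ge1$ is fixed. The trend $P_j$ is a polynomial of degree less than $d$, so that the trend of $X_j$ has degree at most $d$.

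Write $\gamma_j$ for the autocovariance of $Y_j$, and $H_1=H$, $H_2=G$ for the Hurst exponents. Each stationary part is of one of the two kinds considered in [1]:

- fractional Gaussian noise (fGn), with $H_j\in(0,1)$;
- a member of the *semi-parametric class*: $\gamma_j(t)=L_j(t)t^{2H_j-2}$, with $H_j\in[1/2,1)$ and $L_j$ slowly varying.

A *window* is a finite set of consecutive integers. Let $\mathcal W_n$ consist of the $M_n=[N/n]$ windows $\{(k-1)n+1,\dots,kn\}$, $1\le k\le M_n$. Let $Q_I$ restrict a vector to the window $I$ and subtract its least-squares polynomial fit of degree $d$. Then

$$F^2_{X_j,X_l}(n)=\frac1{nM_n}\sum_{I\in\mathcal W_n}\langle Q_IX_j,Q_IX_l\rangle,\qquad \rho_{DCCA}(n)=\frac{F^2_{X_1,X_2}(n)}{\sqrt{F^2_{X_1,X_1}(n)\,F^2_{X_2,X_2}(n)}},$$

with $0/0=0$.

#### 1.1.1 Problems with the existing proof

The argument in [1] treats fGn first. It finds the decay of covariances between windows by computer algebra and applies a central limit theorem for functionals of Gaussian vectors. The delta method then combines the outcome with the central limit theorem of Bardet and Kammoun [5] for detrended variances.

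General linear processes are reached in a second stage, through an invariance principle and subsampling. This stage requires a maximal inequality, a Hölder assumption, and a bound on $N$ in terms of $n$ which appears only inside the proofs. Section 3 shows that this bound is insufficient.

#### 1.1.2 The DCCA coefficients and related limit theorems

Prass and Pumi [6] give moment formulae and laws of large numbers for DCCA of trend-stationary processes. Løvsletten [7] expresses the mean detrended variance both through the autocovariance and through the variogram. Our identity (4) is a two-window formula of the same kind. For wavelet-type statistics of linear processes, Roueff and Taqqu [8] prove a related central limit theorem by $m$-dependent approximation, under spectral and fourth-moment assumptions.

It is classical that a quadratic form in i.i.d. variables with vanishing diagonal is asymptotically normal when its operator norm is small compared with its Frobenius norm; see [9, 10]. Proposition C.1 is a bilinear case of this principle, and we claim no novelty for it. We prove it in full by conditioning on one factor, a device also used in [11].

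#### 1.1.3 Proposed solution

The numerator of $\rho_{DCCA}$ is already a bilinear form in the innovations, so we never approximate the paths by Gaussian ones. The numerator is also centred, so the denominator needs only a law of large numbers. Both limits follow from one operator norm bound. The only property of detrending used for that bound is that it is a projection which removes straight lines. Apart from elementary probability, the proof quotes only three textbook facts on regular variation.

## 2 Method

### 2.1 The asymptotic distribution of the DCCA correlation coefficients

For a series in the semi-parametric class put

$$\delta_j(n)=\sup_{n\le t\le s\le 2t}\,|L_j(s)/L_j(t)-1| .$$

Slow variation implies $\delta_j(n)\to0$.

**Theorem 1.** *Let $Y_1,Y_2$ be independent and as in Section 1.1. Let the scales $n_1\le\dots\le n_r$ depend on $N$, with $n_1\to\infty$ and $N/n_r\to\infty$. Assume at least one of the following:*

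- *(a) for some $j$, $\gamma_j(t+1)-\gamma_j(t)=O(|\gamma_j(t)|/t)$ as $t\to\infty$;*
- *(b) $H+G<3/2$;*
- *(c) for some $j$, $\delta_j(n_1)\,N/n_1$ stays bounded.*

*Put $Z_N=\big(\sqrt{M_{n_i}}\,\rho_{DCCA}(n_i)\big)_{i\le r}$. There is a bounded sequence of covariance matrices $\Theta_N$, determined by $H,G,d,N,n_1,\dots,n_r$ alone, such that*

$$\mathbb E\,e^{\mathrm i u^\top Z_N}-e^{-u^\top\Theta_Nu/2}\to0\qquad\text{for every }u\in\mathbb R^r.$$

*If each ratio $n_i/n_l$, $i<l$, is constant or tends to $0$, then*

$$Z_N\xrightarrow{\ d\ }\mathcal N\big(0,\Theta(H,G)\big).\tag{2}$$

*The matrix $\Theta(H,G)$ depends only on $H,G,d$ and these ratios. Its entries are given by (9) for a constant ratio, and are zero for a ratio tending to $0$.*

### 2.2 Comparison with the original statement

Fractional Gaussian noise satisfies (a). For $H_j=1/2$ this is trivial. Otherwise $\gamma_j(t)$ and $\gamma_j(t+1)-\gamma_j(t)$ are multiples of the second and third differences of $t^{2H_j}$. Theorem 1 therefore contains Proposition D.4 of [1], for all $H,G\in(0,1)$ and all growth rates. The dependence on the ratios is suppressed in the notation of [1], but appears in the tabulation in its Appendix B.

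Proposition D.9 of [1] concerns the semi-parametric class, and its proof lets $N/n$ grow slowly. Since $\delta_j(n)\to0$, condition (c) provides such a regime for *every* pair in the class. For example, if $L_j(t)=\mathrm{const}\cdot(1+O(t^{-\beta}))$, it allows $N=O(n_1^{1+\beta})$. Under (a) or (b) no growth restriction is needed. The maximal inequality and the Hölder assumption are never needed.

The proof occupies Appendices A–C. Appendix A extracts one inequality from the model. Appendix B shows that covariances between nearby windows converge and that those between distant windows are small. Appendix C deduces the normal limit.

## 3 Checking that a restriction is necessary

The growth rate in [1] depends on the processes only through $H$ and $G$, whereas (c) depends on $L_j$. This is the one respect in which Theorem 1 asserts less than [1], and the stronger assertion is false.

**Proposition 2.** *Let $H,G<1$ with $H+G\ge3/2$, let $d\ge1$, and let $N(n)$ be any integer sequence with $N(n)/n\to\infty$. There are independent Gaussian linear processes with $\gamma_j(t)\sim H_j(2H_j-1)t^{2H_j-2}$ for which $\sqrt{M_n}\,\rho_{DCCA}(n)$, computed from $N(n)$ observations, is not tight. They also satisfy the side conditions of [1, Proposition D.7].*

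The example adds faint oscillations to the autocovariance, with periods equal to the window lengths. Slow variation permits such oscillations, and detrending does not remove them. That regular variation of an autocovariance gives little control of the spectrum is a known pitfall; see Gubner [12]. The proof is in Appendix D and is not used for Theorem 1.

## 4 Conclusion

Under any one of the conditions (a)–(c), the joint null distribution of the DCCA correlation coefficients follows from second-order estimates and a lemma on bilinear forms. One argument covers Gaussian and non-Gaussian series and every detrending degree $d\ge1$. The limit holds over the whole semi-parametric class without a growth restriction exactly when $H+G<3/2$.

# Appendices

In Appendices A–C the hypotheses of Theorem 1 hold and $N$ is large. Constants $C$ do not depend on $N$ or on the windows, and a *scale* is one of $n_1,\dots,n_r$. For matrices, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Since $Q_I$ removes the trends, we set $P_j=0$.

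## A Model assumptions and regular variation

We use the following facts about a positive, locally bounded function $f$ which is regularly varying of index $\alpha$ [13, §1.2 and §1.5].

- **Uniform convergence.** $f(xn)/f(n)\to x^\alpha$ uniformly on compact subsets of $(0,\infty)$, and of $[0,\infty)$ if $\alpha>0$.
- **Potter's bound.** For $\varepsilon>0$ and $t\ge n\ge n_0(\varepsilon)$, $f(t)/f(n)\le2(t/n)^{\alpha+\varepsilon}$.
- **Karamata's theorem.** If $\alpha>-1$, then $\sum_{s\le t}f(s)\sim tf(t)/(\alpha+1)$. If $\alpha=-1$, then $\sum_{s\le t}f(s)$ and, when finite, $\sum_{s>t}f(s)$ are slowly varying, and $tf(t)$ is negligible compared with each.

Put $V_j(t)=\operatorname{Var}X_j(|t|)$, with $V_j(0)=0$.

**Proposition A.1.** *$V_j$ is regularly varying of index $2H_j$. There are $q_1,q_2\in\{0,1\}$ with $q_1+q_2>2H+2G-3$ such that, for every scale $m$,*

$$|\gamma_j(t+u)-\gamma_j(t)|\le C\Big(\frac mt\Big)^{q_j}\frac{V_j(t)}{t^2},\qquad 0\le u\le m\le t\le N.\tag{3}$$

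*Proof.* Drop the index $j$. We first show that $V$ is regularly varying and that $|\gamma(t)|\le CV(t)/t^2$. For fGn this is immediate.

In the semi-parametric class let $g(t)=V(t+1)-V(t)=\sum_{|s|\le t}\gamma(s)$. By Karamata's theorem, $g$ eventually has one sign, $|g|$ is regularly varying of index $2H-1$, and $t\gamma(t)=O(|g(t)|)$. (If $H=1/2$ and $g\to0$, use $g(t)=-2\sum_{s>t}\gamma(s)$.) A second application gives $V(t)\sim tg(t)/(2H)$, and both claims follow.

By the triangle inequality and uniform convergence, (3) always holds with $q=0$. This suffices in case (b). Since $2H+2G-3<1$, in the other cases we need $q=1$ for only one series. In case (a), sum $u$ consecutive differences. In case (c), $\delta(n_1)\le Cn_1/N\le Cm/t$, so

$$|\gamma(t+u)/\gamma(t)-1|\le\delta(n_1)+u/t\le Cm/t.\qquad\square$$

## B Derivation of covariance expressions

Let $S_I$ form cumulative sums within $I$, and put $D_I=Q_IS_I$. Then $\|D_I\|\le\|S_I\|_F\le|I|$. Because $Q_I$ removes constants, $Q_IX_j=D_IY_j$. Because it removes straight lines, $D_I\mathbf 1=0$.

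We have $2\,\mathbb EX_j(s)X_j(t)=V_j(s)+V_j(t)-V_j(s-t)$, and detrending in both variables removes the first two terms. Thus, with $s\in I$ and $t\in J$,

$$\mathbb E\,(Q_IX_j)(Q_JX_j)^\top=D_I\,[\gamma_j(s-t)]\,D_J^\top=-\tfrac12\,Q_I\,[V_j(s-t)]\,Q_J^\top .\tag{4}$$

This matrix is unchanged when $I$ and $J$ are translated together. Define

$$\sigma_j^2(|I|)=\mathbb E|Q_IX_j|^2,\qquad R_j(I)=\frac{Q_IX_j}{\sigma_j(|I|)},\qquad K_j(I,J)=\mathbb E\,R_j(I)R_j(J)^\top .$$

Cauchy–Schwarz gives $\|K_j(I,J)\|_F\le1$. By independence, the variables $\langle R_1(I),R_2(I)\rangle$ are centred and have covariances

$$c(I,J)=\langle K_1(I,J),K_2(I,J)\rangle .$$

### B.1 Nearby windows

Let $I',J'$ be bounded real intervals of positive length. Obtain $k_j^{I',J'}(x,y)$ from $-\frac12|x-y|^{2H_j}$ by subtracting the $L^2$ polynomial fit of degree $d$, first in $x\in I'$ and then in $y\in J'$. This is the covariance of fractional Brownian motion detrended on the two intervals. Put

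$$s_j(I')=\int_{I'}k_j^{I',I'}(x,x)\,dx,\qquad \theta(I',J')=\frac{\iint_{I'\times J'}k_1^{I',J'}k_2^{I',J'}}{\sqrt{s_1(I')s_1(J')s_2(I')s_2(J')}} .$$

Here $s_j(I')>0$. Otherwise fractional Brownian motion would be a polynomial of degree at most $d$ on $I'$, and its variogram $|x-y|^{2H_j}$ would be a polynomial on $I'\times I'$.

**Proposition B.1.** *As $n\to\infty$, $\sigma_j^2(n)\sim s_j((0,1])\,nV_j(n)$. If the endpoints of $I/n$ and $J/n$ converge to those of $I'$ and $J'$, then $c(I,J)\to\theta(I',J')$.*

*Proof.* Uniformly for $s\in I$ and $t\in J$, we have $V_j(s-t)/V_j(n)=|s/n-t/n|^{2H_j}+o(1)$.

Express the least-squares fits in the basis $(s/n)^k$, $0\le k\le d$. After division by $n$, the normal equations are Riemann sums for the nonsingular normal equations on $I'$, and likewise on $J'$. So the last matrix in (4) has entries

$$V_j(n)\big(k_j^{I',J'}(s/n,t/n)+o(1)\big),$$

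uniformly in $s,t$. Its trace for $I=J$ and the Frobenius product of the matrices for $j=1,2$ are again Riemann sums. This gives both claims. $\square$

### B.2 Distant windows

The two numbers $2+q_j-2H_j$ are positive and their sum exceeds 1. We may therefore fix

$$0<p_j<\min(1,\,2+q_j-2H_j)\quad\text{with}\quad p:=p_1+p_2>1 .$$

For a family $\mathcal I$ of windows, (1) lets us write the stacked vector $(R_j(I))_{I\in\mathcal I}$ as $A_j(\mathcal I)\,\xi_j$. The matrix $A_j(\mathcal I)$ is deterministic, and $\|A_j(\mathcal I)\|_F^2=\#\mathcal I$.

**Proposition B.2.** *Let $m\le n$ be scales. If $I\in\mathcal W_m$ and $J\in\mathcal W_n$ are at distance $\Delta=\min_{s\in I,t\in J}|s-t|\ge n$, then*

$$\|K_j(I,J)\|_F\le C\big(\sqrt{mn}/\Delta\big)^{p_j}.\tag{5}$$

*If $\mathcal I$ consists of consecutive windows of $\mathcal W_m$, then*

$$\|A_j(\mathcal I)\|^2\le C\,(\#\mathcal I)^{1-p_j}.\tag{6}$$

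*Proof.* In each column of $[\gamma_j(s-t)]$ the absolute lags are $\tau,\dots,\tau+m-1$, for some $\tau\le N$ with $\Delta\le\tau\le2\Delta$. Since $D_I\mathbf 1=0$, we may subtract $\gamma_j(\tau)$ from that column without changing (4). By (3), each of the $mn$ entries is then at most $C(m/\Delta)^{q_j}V_j(\Delta)/\Delta^2$ in modulus. Using $\|D_I\|\|D_J\|\le mn$, Proposition B.1 and then Potter's bound,

$$\|K_j(I,J)\|_F\le C\,\frac{mn}{\Delta^2}\Big(\frac m\Delta\Big)^{q_j}\frac{V_j(\Delta)}{\sqrt{V_j(m)V_j(n)}}\le C\Big(\frac{\sqrt{mn}}\Delta\Big)^{2+q_j-2H_j-\varepsilon}.$$

For small $\varepsilon$ this gives (5).

The symmetric matrix $A_j(\mathcal I)A_j(\mathcal I)^\top$ has blocks $K_j(I,J)$, $I,J\in\mathcal I$. By (5) and $\|K_j\|_F\le1$, a block $h$ places from the diagonal has norm at most $C(1+h)^{-p_j}$. The operator norm is at most the largest row sum of block norms, which gives (6). $\square$

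## C Theory

**Proposition C.1.** *Let $\xi,\eta$ be mutually independent i.i.d. sequences with mean 0 and variance 1. Let $B=B_N$ be real matrices, possibly infinite, with $\|B\|_F$ bounded and $\|B\|\to0$. Then*

$$\text{(i)}\ \ \mathbb E\,\big|\,|B\eta|^2-\|B\|_F^2\,\big|\to0,\qquad\qquad\text{(ii)}\ \ \mathbb E\,e^{\mathrm i\xi^\top B\eta}-e^{-\|B\|_F^2/2}\to0 .$$

*Proof.* We have $\mathbb E|B\eta|^2=\mathbb E(\xi^\top B\eta)^2=\|B\|_F^2$. So we may replace $B$ by a finite submatrix within $1/N$ of it in Frobenius norm.

We may also assume that the variables are bounded. Indeed, truncating at a high level and restandardizing moves each variable by at most $\varepsilon$ in $L^2$. By the same identities, $B\eta$ and $\xi^\top B\eta$ then move by at most $2\varepsilon\|B\|_F$ in $L^2$, which is small uniformly in $N$.

Put $w=B\eta$ and $E=B^\top B$. Then

$$\operatorname{Var}|w|^2=2\sum_{k\ne l}E_{kl}^2+\operatorname{Var}(\eta_0^2)\sum_kE_{kk}^2\le C\|B\|^2\|B\|_F^2\to0,$$

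which proves (i).

The characteristic function $\varphi$ of $\xi_0$ satisfies $|\varphi(x)-e^{-x^2/2}|\le C|x|^3$. Also $\mathbb Ew_k^4\le C(\mathbb Ew_k^2)^2$ and $\mathbb Ew_k^2\le\|B\|^2$. Conditioning on $\eta$,

$$\big|\mathbb Ee^{\mathrm i\xi^\top w}-\mathbb Ee^{-|w|^2/2}\big|\le\mathbb E\Big|\prod_k\varphi(w_k)-\prod_ke^{-w_k^2/2}\Big|\le C\sum_k\mathbb E|w_k|^3\le C\|B\|\,\|B\|_F^2\to0 .$$

Now (ii) follows from (i). $\square$

The quantity of interest can be written as

$$\sqrt{M_n}\,\rho_{DCCA}(n)=\frac{T(n)}{\sqrt{U_1(n)U_2(n)}},\tag{7}$$

where

$$T(n)=M_n^{-1/2}\sum_{I\in\mathcal W_n}\langle R_1(I),R_2(I)\rangle,\qquad U_j(n)=M_n^{-1}\sum_{I\in\mathcal W_n}|R_j(I)|^2 .$$

The numerators have covariances

$$\Sigma_N(m,n):=\mathbb E\,T(m)T(n)=(M_mM_n)^{-1/2}\sum_{J\in\mathcal W_n}\sum_{I\in\mathcal W_m}c(I,J).\tag{8}$$

Let $\Sigma_N^*$ be the same quantity for two independent fGn with exponents $H$ and $G$.

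**Proposition C.2.** *Let $m\le n$ be scales.*

1. *$|\Sigma_N(m,n)|\le C(m/n)^{(p-1)/2}$.*
2. *$\Sigma_N(m,n)-\Sigma_N^*(m,n)\to0$.*
3. *If $m/n=a/b$ with fixed coprime positive integers $a,b$, then*

$$\Sigma_N(m,n)\to\frac1{\sqrt{ab}}\sum_{v=0}^{a-1}\sum_{u\in\mathbb Z}\theta\big((ua,ua+a],\,(vb,vb+b]\big).\tag{9}$$

*Proof.* For each $J$ and $h\ge0$, at most $Cn/m$ windows $I$ satisfy $hn\le\Delta<(h+1)n$. Summing over $J$ and normalizing as in (8) gives a factor $\sqrt{M_n/M_m}\le C\sqrt{m/n}$. By (5), for any integer $\ell\ge1$ the pairs with $\Delta\ge\ell n$ therefore contribute at most

$$C\sqrt{\frac mn}\cdot\frac nm\sum_{h\ge\ell}\Big(\frac{\sqrt{m/n}}h\Big)^p\le C\Big(\frac mn\Big)^{(p-1)/2}\ell^{1-p}.\tag{10}$$

*Part 1.* Fix $J$, and let $\mathcal I$ be the family of windows of $\mathcal W_m$ with $\Delta<n$. Since $\|A_j(\{J\})\|_F=1$, Cauchy–Schwarz and (6) give

$$\Big|\sum_{I\in\mathcal I}c(I,J)\Big|\le\prod_{j=1}^2\big\|A_j(\mathcal I)A_j(\{J\})^\top\big\|_F\le\prod_{j=1}^2\|A_j(\mathcal I)\|\le C(n/m)^{1-p/2}.$$

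Multiply by $C\sqrt{m/n}$ and add (10) with $\ell=1$.

*Part 2.* Passing to subsequences, we may assume that $m/n$ converges. If the limit is 0, apply Part 1 to both models.

Otherwise fix $\ell$. Any sequence of pairs with $\Delta<\ell n$ has, after translation, a subsequence to which Proposition B.1 applies, with the same limit for both models. So the difference between the two values of $c(I,J)$ tends to 0 uniformly over these $O(\ell M_n)$ pairs. Now let $\ell\to\infty$, using (10) for both models.

*Part 3.* Write $m=a\nu$ and $n=b\nu$. The two grids have common period $ab\nu$, and each period contains $a$ windows $J$. The number of periods is asymptotic to $\sqrt{M_mM_n/(ab)}$.

Restrict (8) to pairs with $\Delta<\ell n$. All but $O(\ell)$ periods then contribute the same finite sum, and its terms converge by Proposition B.1 with $\nu$ in place of $n$. The remaining periods are negligible because $|c|\le1$. Let $\ell\to\infty$ using (10). The series (9) converges absolutely because (5) passes to the limit. $\square$

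**Proof of Theorem 1.** Fix a scale $n$, and write $M=M_n$ and $A_j=A_j(\mathcal W_n)$.

First, $U_j(n)=|M^{-1/2}A_j\xi_j|^2$. The matrix $M^{-1/2}A_j$ has Frobenius norm 1, and by (6) its squared operator norm is at most $CM^{-p_j}\to0$. Proposition C.1(i) gives $U_j(n)\to1$ in probability.

Next, $T(n)=\xi_1^\top B_n\xi_2$ with $B_n=M^{-1/2}A_1^\top A_2$, and (6) gives $\|B_n\|^2\le CM^{1-p}\to0$. For $u\in\mathbb R^r$, the matrix $B=\sum_iu_iB_{n_i}$ therefore satisfies $\|B\|\to0$. Put $\Theta_N=[\Sigma_N^*(n_i,n_l)]_{i,l}$. By Proposition C.2, $\Theta_N$ is bounded and

$$\|B\|_F^2=\operatorname{Var}\sum_iu_iT(n_i)=u^\top\Theta_Nu+o(1).$$

Proposition C.1(ii) gives the first assertion with $(T(n_i))_i$ in place of $Z_N$. This vector is bounded in $L^2$, so by (7) it differs from $Z_N$ by a term tending to 0 in probability. Finally, (2) follows from Parts 1 and 3 of Proposition C.2. $\blacksquare$

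## D The counterexample

**Proof of Proposition 2.** Both exponents exceed $1/2$, so the autocovariance $\gamma_j^*$ of unit-variance fGn is positive. For integers $\nu_k\uparrow\infty$ to be chosen, put

$$\gamma_j(t)=\gamma_j^*(t)\Big[1+\sum_{k\ge1}2^{-k}\cos\Big(\frac{2\pi t}{\nu_k}\Big)\Big(1-\frac{|t|}{2N(\nu_k)}\Big)_+\Big].$$

Each added term is finitely supported and is positive semidefinite by Schur's product theorem. Hence $\gamma_j$ has a spectral density and is the autocovariance of a Gaussian linear process. The bracket lies in $[0,2]$ and tends to 1. So $\gamma_j\sim\gamma_j^*$, $V_j(t)\le2t^{2H_j}$ and $\sigma_j^2(n)\le2n^{1+2H_j}$.

The Sudakov–Fernique comparison with $\sqrt2$ times fractional Brownian motion gives $\mathbb E\max_{0\le s\le t}X_j(s)\le Ct^{H_j}$. Markov's inequality then yields the maximal inequality assumed in [1]. The linearly interpolated paths are locally Lipschitz, so the Hölder assumption holds too.

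Fix $k$, and put $n=\nu_k$, $N=N(n)$, $M=M_n$ and $v(t)=\cos(2\pi t/n)$. For $1\le s,t\le N$,

$$1-\frac{|s-t|}{2N}=\frac12+\frac12\Big(1-\frac{|s-t|}N\Big),\qquad \cos\frac{2\pi(s-t)}n=v(s)v(t)+\sin\frac{2\pi s}n\sin\frac{2\pi t}n .$$

By Schur's theorem, the covariance matrix of $Y_j$ dominates $2^{-k-1}[v(s)\gamma_j^*(s-t)v(t)]$ in the positive semidefinite order. The trace of a product of two positive semidefinite matrices is monotone in each factor. Thus (4) and (8) give

$$\operatorname{Var}T(n)\ge\frac{4^{-k-2}}M\sum_{I,J\in\mathcal W_n}\langle K_1'(I,J),K_2'(I,J)\rangle,$$

where

$$K_j'(I,J)=n^{-1-2H_j}D_I\,[v(s)\gamma_j^*(s-t)v(t)]\,D_J^\top .$$

Since $|v|\le1$ and $\gamma_j^*\ge0$, we have $\operatorname{tr}K_j'(I,I)\le1$. Hence $\|K_j'(I,J)\|_F\le1$, and every summand is at least $-1$.

For windows $h\ge2$ places apart, $\gamma_j^*(s-t)=H_j(2H_j-1)(hn)^{2H_j-2}(1+O(1/h))$. Therefore, in Frobenius norm,

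$$K_j'(I,J)=H_j(2H_j-1)\,h^{2H_j-2}\big(ww^\top+O(1/h)\big),\qquad w=n^{-3/2}D_Iv .$$

By periodicity, $w$ does not depend on $I$. As $n\to\infty$, $|w|$ tends to the $L^2(0,1)$ distance from $\sin(2\pi x)/(2\pi)$ to the polynomials of degree at most $d$, which is positive. So for large $n$ and all $h\ge h_0$, the summand is at least $c\,h^{2H+2G-4}\ge c/h$. It follows that

$$\operatorname{Var}T(n)\ge4^{-k-2}(c\log M-C),$$

with $c>0$ and $C$ depending only on $H,G,d$. Choose $\nu_k$ so large that $\log M\ge5^k$. Then $\operatorname{Var}T(\nu_k)\to\infty$.

By the singular value decomposition, $T=\sum_i\lambda_i\zeta_i\zeta_i'$ with independent standard normal variables $\zeta_i,\zeta_i'$. Hence $\mathbb ET^4\le9(\mathbb ET^2)^2$, and the Paley–Zygmund inequality gives $\Pr(T^2\ge\frac12\mathbb ET^2)\ge1/36$. So $T(\nu_k)$ is not tight. The variables $U_j\ge0$ have mean 1 and are tight. By (7), $\sqrt{M_n}\,\rho_{DCCA}(n)$ cannot be tight. $\blacksquare$
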